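# On Classifying Well-Separated Bayesian Networks of Unknown Structure: When log n examples are necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Jordan showed that $O(\log n)$ examples suffice for naive Bayes on $n$ features when its discriminant has a margin of order $n$. They noted that the analysis extends to Bayesian networks of fixed structure and bounded fan-in. We determine when the logarithm is necessary if the structure is unknown. We take two equally likely classes, each a Bayesian network on binary features with table entries bounded away from 0 and 1. The learner must come within a constant of the Bayes rule's error at margin $\tau n$, for a small fixed $\tau$. For forests of fan-out at most $\Delta$, the optimal number of examples is $\Theta(\log 2\Delta)$, independently of $n$. For any fixed fan-in $k\ge2$ it is $\Theta(\log n)$, even at fan-out one. Fitting forests cannot attain the first rate: to reach a small constant error, any learner that outputs a pair of forests needs $\Omega(\log n)$ examples, even at fan-out one.

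## 1 Introduction

A generative classifier fits a distribution to each class and labels an input by comparing likelihoods. Ng and Jordan [13] showed that this can take far fewer examples than there are parameters. When the population discriminant of naive Bayes is rarely within $\tau n$ of zero, $O(\log n)$ examples bring the classifier close to its asymptotic error. Their paper closes by observing that the same reasoning covers Bayesian networks of fixed structure and bounded fan-in.

How far can this be taken? When the structure is given, standard margin bounds [1] already supply a learner whose sample size does not depend on $n$. The substantial question is what happens when it is not given. One might expect the logarithm to become unavoidable at once, since order $\log n$ examples are needed to find the edges of even a tree [15], or to estimate all of its pairwise marginals [3].

We show that this expectation is wrong for trees and right for fan-in two. We assume that both classes are Bayesian networks with nondegenerate tables, and we ask for a margin guarantee of the kind proved in [13]. Our results are these:

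(a) For unknown forests of fan-out at most $\Delta$, order $\log 2\Delta$ examples are necessary and sufficient. In particular, a constant number suffices for Markov chains whose variables are presented in an unknown order.

(b) For fixed fan-in $k\ge 2$, order $\log n$ examples are necessary and sufficient. On the family that gives the lower bound we also find the leading constant.

(c) To reach a small constant error on forests, a quadratic classifier with $s$ pairwise terms needs $\Omega(\log(n^2/s))-O(1)$ examples. Both the generative and the discriminative fit of a forest model therefore need $\Omega(\log n)$.

The learner behind (a) puts weight on a constant fraction of all pairs of features. Almost all of these pairs are spurious, and the weights are designed so that their contributions cancel.

## 2 Preliminaries

Inputs lie in $\{-1,1\}^n$. The labels $T$ and $F$ are equally likely, and we identify them with $+1$ and $-1$. Write $P$ and $Q$ for the laws of $x$ given $y=T$ and given $y=F$. A discriminant predicts $T$ exactly when it is positive, and $\varepsilon(h)=\Pr[h(x)\ne y]$.

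Fix $\rho\in(0,1/2)$, and put $\theta=1-2\rho$ and $L=\log(1/\rho)$. Let $\mathcal N(k,\Delta)$ be the set of pairs $(P,Q)$ of Bayesian networks in which each feature has at most $k$ parents (the fan-in) and at most $\Delta$ children (the fan-out), and all table entries lie in $[\rho,1-\rho]$. The two graphs may differ. A network of fan-in one is a forest.

The Bayes discriminant is

$$l(x)=\log\frac{P(x)}{Q(x)}=\sum_{r=1}^{2n}f_r(x),\tag{1}$$

with one term for each table. Each $f_r$ depends on at most $k+1$ features and has its range in $[-L,0]$ or in $[0,L]$. For fixed $\tau\in(0,L]$, define the margin error

$$\varepsilon_\tau=\Pr[\,y\,l(x)\le\tau n\,].$$

Apart from ties, this is the quantity $\varepsilon(h_{\mathrm{Gen},\infty})+G(\tau)$ in Theorem 4 of [13].

A learner receives $m$ independent examples from each class. (Drawing the labels at random changes sample sizes only by constant factors.) It may be randomized, and it may know $k,\Delta,\rho,\tau$, but it sees neither graph. Fix $\epsilon_0\in(0,1/2)$. The learner *succeeds* on $\mathcal N(k,\Delta)$ if its output $h$ satisfies

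$$\mathrm E\,\varepsilon(h)\le\varepsilon_\tau+\epsilon_0\quad\text{for every }(P,Q)\in\mathcal N(k,\Delta).\tag{2}$$

Let $m^*(n,k,\Delta)$ be the least $m$ for which some learner succeeds.

Constants $C$, and those hidden in asymptotic notation, may depend on $\rho,\tau,\epsilon_0,k$, but never on $n,\Delta,m$. We assume that $n$ exceeds such a constant and that $1\le\Delta\le n$. We write $\chi_S(x)=\prod_{i\in S}x_i$, and TV denotes total variation distance.

## 3 Analysis of algorithms

Logarithmically many examples are always enough. This follows from the sampling argument of Schapire et al. [16].

**Proposition 1** *For fixed $k$ and every $\Delta$, $m^*(n,k,\Delta)=O(\log n)$.*

**Proof.** Draw $s$ terms of (1) uniformly with replacement, and multiply their sum by $2n/s$. At each $x$ the result has mean $l(x)$ and variance at most $4L^2n^2/s$. If $y\,l(x)>\tau n$, it misclassifies $(x,y)$ with probability at most $4L^2/(s\tau^2)$. This is at most $\epsilon_0/2$ for a constant $s$.

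Hence some Boolean function of $s(k+1)$ features has error at most $\varepsilon_\tau+\epsilon_0/2$. There are $n^{O(1)}$ such functions. By Hoeffding's inequality and a union bound, minimizing training error over them has expected excess error $O(\sqrt{(\log n)/m})$. $\square$

The rest of this section concerns forests. Here is the idea. Test every pair of features for a difference in covariance between the classes, and let each reported pair vote on the label. The test reports about $n^2e^{-cm}$ spurious pairs. If their votes were centered and uncorrelated, they would add up to about $ne^{-cm/2}$, and order $n$ true pairs would outvote them for a constant $m$. In a forest the votes are neither centered nor uncorrelated, and the number of features at a given distance can grow faster than correlations decay. We will modify the test to repair this.

Let $\Gamma$ be the undirected union of the two forests. All distances are measured in $\Gamma$ and may be infinite. Put $B=5\Delta$. A ball of radius $d$ has at most $B^d$ vertices, and each feature occurs in at most $B$ terms of (1). Put $\omega_d=120\,\theta^{d/2}$, with $\omega_\infty=0$.

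**Lemma 2** *Take at most five independent examples, each from $P$ or from $Q$. Let $I,I'$ be sets of features at distance at least $d\ge1$, with $|I|+|I'|\le4$. Suppose $f,g$ take values in $[-1,1]$ and depend on the examples only through the features in $I$ and $I'$ respectively. Then $|\mathrm{Cov}(f,g)|\le\omega_d$.*

**Proof.** It suffices to treat finite $d$. Generate each example from independent uniform seeds $U_i\in[0,1]$, setting $x_i=1$ when $U_i$ is at most the relevant table entry. With probability $2\rho$ the seed lies outside $[\rho,1-\rho]$, and then it determines $x_i$ whatever the parent's value.

So, except with probability $\theta^{\lceil d/2\rceil}$, the seeds of $i$ and of its nearest $\lceil d/2\rceil-1$ ancestors determine $x_i$. Replace $x_i$ by 1 whenever they do not. The resulting versions of $f$ and $g$ use disjoint seeds and are independent. They agree with $f$ and $g$ except with probability $20\theta^{d/2}$, and the replacement changes the covariance by at most six times this. $\square$

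An *item* is a single feature $i$ or a pair $\{i,j\}$ with $i<j$. Define

$$\delta_i=\tfrac12(\mathrm E_Px_i-\mathrm E_Qx_i),\qquad \delta_{ij}=\tfrac14\big(\mathrm{Cov}_P(x_i,x_j)-\mathrm{Cov}_Q(x_i,x_j)\big).$$

We now fix three constants. Let $\eta=\tau/(96L)$. Choose $\nu\in(0,1/2)$ whose binary entropy, in nats, is at most $\eta^2/16$. Then choose an integer $R\ge1$ such that

$$\omega_R\le\frac{\epsilon_0\eta^2}{4096}\qquad\text{and}\qquad 2\omega_d^{\,\nu}\le\theta^{\nu d/4}\ \text{ for all }d\ge R.\tag{3}$$

If $B^{2R+1}>\sqrt n$, Proposition 1 already gives $m^*=O(\log B)$. For the rest of the section we therefore assume

$$B^{2R+1}\le\sqrt n.\tag{4}$$

Call an item $e$ *strong* if it is a single feature or an edge of $\Gamma$, and $|\delta_e|\ge\eta$. Put $n_0=\tau n/(8LB)$.

**Lemma 3** *Either $\varepsilon_\tau\ge1-\epsilon_0$, or there are at least $2n_0$ strong items.*

**Proof.** Let $J=\mathrm E_Pl-\mathrm E_Ql$. Both $\mathrm E_Pl$ and $-\mathrm E_Ql$ are KL divergences, so both lie in $[0,J]$.

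Suppose $J<\tau n/2$. Each term of (1) is within distance $R$ of at most $2B^{R+1}$ terms. Lemma 2 therefore gives $\mathrm{Var}(l\mid y)\le4L^2n^2(B^{R+1}/n+\omega_R)$. By Chebyshev's inequality, (3) and (4),

$$\Pr[y\,l(x)>\tau n]\le16(L/\tau)^2(B^{R+1}/n+\omega_R)\le\epsilon_0 .$$

Now suppose $J\ge\tau n/2$. A term $f_r$ involving features $i,j$ is a combination of $1,x_i,x_j,x_ix_j$ with coefficients at most $L$ in absolute value. Hence

$$|\mathrm E_Pf_r-\mathrm E_Qf_r|\le4L(|\delta_i|+|\delta_j|+|\delta_{ij}|).$$

For the table of a root $i$, the same bound holds with $\delta_i$ alone. The terms that involve no strong item thus contribute at most $24L\eta n=\tau n/4$ to $J$. Every other term contributes at most $L$, so there are at least $\tau n/(4L)$ of those. An item is involved in at most $B$ terms, which gives the claim. $\square$

We can now describe the learner. It uses $m=2M+2$ examples of each class.

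**Testing the items.** Form $M$ disjoint groups, each containing examples $a,a'\sim P$ and $b,b'\sim Q$. Within a group put $\alpha=(a-a')/2$ and $\beta=(b-b')/2$, and compute

$$Z_i=\tfrac12(a_i-b_i),\qquad Z_{ij}=\tfrac12(\alpha_i\alpha_j-\beta_i\beta_j).$$

Then $|Z_e|\le1$ and $\mathrm EZ_e=\delta_e$. Round each $Z_e$ to a random sign with conditional mean $Z_e$, independently over items and groups. Each item now has a string $\xi_e\in\{-1,1\}^M$ of independent signs with mean $\delta_e$.

For a string $\xi$ with average $\bar\xi$, the natural test is

$$\phi(\xi)=\mathrm{sign}(\bar\xi)\,1\{|\bar\xi|\ge\eta/2\}.$$

Let $\phi=\sum_S\hat\phi(S)\chi_S$ be its Fourier expansion under the uniform measure on $\{-1,1\}^M$. We delete the low-degree part and use the weights

$$W_e=\psi(\xi_e),\qquad\text{where }\ \psi=\sum_{|S|>\nu M}\hat\phi(S)\chi_S .$$

The deletion barely changes the test. By Hoeffding's inequality, $|\hat\phi(S)|\le\mathrm E|\phi|\le2e^{-\eta^2M/8}$ for every $S$. By the choice of $\nu$, at most $e^{\eta^2M/16}$ sets have $|S|\le\nu M$. With $\zeta=e^{-\eta^2M/32}$, we obtain

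$$\max_\xi|\psi(\xi)-\phi(\xi)|\le2\zeta,\qquad\Pr[\,|\bar\xi_e-\delta_e|>\eta/4\,]\le2\zeta,\tag{5}$$

where the second bound is again Hoeffding's.

**Voting.** Call the four remaining examples $u,u'\sim P$ and $v,v'\sim Q$. Put

$$g_i(x)=x_i,\qquad g_{ij}(x)=\tfrac12(x_i-u_i)(x_j-v_j),\qquad t_e(x)=\tfrac18\big(2g_e(x)-g_e(u')-g_e(v')\big).$$

Whichever class $x$ comes from, one of the two factors in $g_{ij}$ has mean zero. So the mean of $g_{ij}(x)$ is half the covariance of $x_i$ and $x_j$ in that class. Averaging over $x$ and these four examples gives

$$|t_e|\le1,\qquad\mathrm E[t_e(x)\mid y]=y\,\delta_e/4.\tag{6}$$

The learner outputs the discriminant $\hat l(x)=\sum_eW_e\,t_e(x)$, where the sum is over all items. The family $(t_e)$ is independent of the family $(\xi_e)$.

For the analysis, call a pair *far* if its two features are at distance more than $R$. All other items are *near*. There are at most $nB^R$ near items. The next lemma shows that the far pairs cancel.

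**Lemma 4** *Let $V=\sum_{e,e'\ \mathrm{far}}|\mathrm E\,W_eW_{e'}|$. Then*

$$V\le7n^2\Big(12\zeta B^{2R}+\sum_{d>R}\big(B^2\theta^{\nu M/4}\big)^d\Big).$$

**Proof.** For far pairs $e=\{i,j\}$ and $e'=\{i',j'\}$, consider the list $(i,j,i',j')$. Its *isolation* is the largest distance from one entry to the nearest of the other three.

At most $7n^2B^{2d}$ lists have isolation at most $d$. To see this, join two entries when they are within distance $d$. A graph on four vertices with no isolated vertex contains one of three perfect matchings or one of four spanning stars. Each of these patterns allows at most $n^2B^{2d}$ lists.

For a far pair, Lemma 2 and (3) give $|\delta_e|<\eta/4$. By (5), $\phi(\xi_e)\ne0$ with probability at most $2\zeta$, so $\mathrm EW_e^2\le4\zeta+8\zeta^2\le12\zeta$. By Cauchy–Schwarz, $|\mathrm EW_eW_{e'}|\le12\zeta$. We use this bound when the isolation is at most $R$.

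Suppose the isolation is $d>R$, attained without loss of generality at $i$. Then $e\ne e'$. Within a group, the product of the two rounded signs has mean

$$\kappa=\mathrm EZ_eZ_{e'}=\tfrac12\big(\mathrm{Cov}(\alpha_i,\alpha_jZ_{e'})-\mathrm{Cov}(\beta_i,\beta_jZ_{e'})\big),$$

because $\alpha_i$ and $\beta_i$ are centered. Lemma 2 gives $|\kappa|\le\omega_d$ and $|\delta_e|\le\omega_d$. The groups are independent, so

$$|\mathrm E\,\chi_S(\xi_e)\chi_{S'}(\xi_{e'})|=|\kappa|^{|S\cap S'|}\,|\delta_e|^{|S\setminus S'|}\,|\delta_{e'}|^{|S'\setminus S|}\le\omega_d^{|S|}.$$

Only sets with $|S|>\nu M$ occur in $\psi$. Also $\sum_S|\hat\phi(S)|\le2^{M/2}$, by Parseval's identity and Cauchy–Schwarz. Using (3),

$$|\mathrm EW_eW_{e'}|\le2^M\omega_d^{\nu M}\le\theta^{\nu dM/4}.$$

This vanishes when $d=\infty$. Summing over lists proves the lemma. $\square$

Deleting the low degrees has thus raised the rate of correlation decay to a power proportional to $M$. Once $M$ is of order $\log B$, the decay outpaces the growth of balls in $\Gamma$.

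**Theorem 5** *For every $1\le\Delta\le n$, $\ m^*(n,1,\Delta)=O(\log2\Delta)$.*

**Proof.** As noted, we may assume (4). If $\varepsilon_\tau\ge1-\epsilon_0$, every classifier satisfies the inequality in (2). By Lemma 3, we may therefore assume that there are at least $2n_0$ strong items.

Call a near item *accurate* if $|\bar\xi_e-\delta_e|\le\eta/4$. Let $A$ be the set of accurate items with $\phi(\xi_e)\ne0$, and put

$$l_0(x)=\sum_{e\in A}\phi(\xi_e)\,t_e(x).$$

The discriminant $\hat l$ classifies correctly unless one of three events occurs.

*First, $|A|<n_0$.* Every accurate strong item lies in $A$, so this requires more than $n_0$ near items that are not accurate. By (5) and Markov's inequality, the probability is at most $2\zeta nB^R/n_0$.

*Second, $|A|\ge n_0$ and $y\,l_0(x)\le\eta|A|/32$.* Condition on $y$ and on all the strings $\xi_e$. Each $e\in A$ has $\phi(\xi_e)\delta_e\ge\eta/4$, so by (6) the mean of $y\,l_0$ is at least $\eta|A|/16$. An item is within distance $R$ of at most $2B^{2R}$ near items. By Lemma 2, the variance of $l_0$ is then at most $2B^{2R}|A|+\omega_R|A|^2$. Chebyshev's inequality, (3) and (4) bound the probability by

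$$(32/\eta)^2\,(2B^{2R}/n_0+\omega_R)\le\epsilon_0/4+O(n^{-1/2}).$$

*Third, $|\hat l(x)-l_0(x)|\ge\eta n_0/32$.* By (5), the near items contribute at most $4\zeta nB^R$ to $\mathrm E|\hat l-l_0|$. The sum over far pairs has second moment

$$\sum_{e,e'\ \mathrm{far}}\mathrm E[W_eW_{e'}]\,\mathrm E[t_et_{e'}]\le V.$$

So the probability is at most $32(4\zeta nB^R+\sqrt V)/(\eta n_0)$.

Since $n/n_0=O(B)$, the first and third probabilities sum to $O(\zeta B^{R+1}+B\sqrt V/n)$. Take $M=\lceil C\log B\rceil$. By Lemma 4, this sum tends to zero as $C$ grows, uniformly in $B\ge5$. A large constant $C$ therefore makes the expected error at most $\epsilon_0$. $\square$

## 4 Lower bounds

We use three random constructions. In each, the two classes factor over a common graph, and

$$l(x)=\sum_{e\in\pi}\log\big(1+\theta\chi_e(x)\big)$$

for a hidden collection $\pi$ of at least $\lfloor n/6\rfloor$ disjoint pairs or triples. Given $y$, the summands are bounded, independent and identically distributed.

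Let $\tau_0$ be one seventh of the smaller of the two KL divergences between Bernoulli$(\rho)$ and Bernoulli$(1/2)$. By the law of large numbers, all three constructions satisfy

$$\varepsilon_\tau=o(1)\quad\text{whenever }\tau\le\tau_0.\tag{7}$$

The *average error* of a learner is its expected error averaged over the construction. It is at least $(1-\mathrm{TV})/2$, where the distance is between the joint laws of training set and test input under the two test labels.

For forests, we hide informative pairs among stars that say nothing about the label. We need one fact about histograms.

**Lemma 6** *Let $U$ be the histogram of $K\ge1$ independent uniform draws from $q\ge2$ cells. If $w\in\mathbb Z^q$ has sum zero, then $\mathrm{TV}(U+w,U)\le\|w\|_1\sqrt{q/K}$.*

**Proof.** By the triangle inequality, it suffices to move one unit from one cell to another. Condition on all the other cells, and let $X$ be the total in these two. By unimodality, the distance between Binomial$(X,1/2)$ and its unit shift equals its largest point mass, which is at most $(X+1)^{-1/2}$. Since $X$ is Binomial$(K,2/q)$, we have $\mathrm E(X+1)^{-1}\le q/(2K)$. Jensen's inequality finishes the proof. $\square$

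**Theorem 7** *Let $d=\min(\Delta,\lfloor n^{1/4}\rfloor)$. There is a random pair in $\mathcal N(1,\Delta)$, satisfying (7), on which every learner has average error at least*

$$\frac12-\frac{C\,(2/\theta)^{3m}}{\sqrt d}.$$

**Proof.** Divide the features into three parts. Every root is a uniform sign.

- There are $\lfloor n/6\rfloor$ pairs. The child equals its parent with probability $1-\rho$ under $P$ and with probability $1/2$ under $Q$.
- There are $K=\lfloor n/(3d+3)\rfloor$ stars, each with a hub and $d$ leaves. In both classes a leaf equals its hub with probability $1-\rho$.
- The remaining features, at least $n/3$ of them, are isolated.

Finally, relabel the features by a uniformly random permutation.

The training set and test input make $N=2m+1$ examples. Each feature gives a column in $\{-1,1\}^N$, a set of size $q=2^N$. Given the histogram of the columns, their arrangement is uniform under either test label. It therefore suffices to compare histograms.

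Under test label $y$, the histogram is a sum $H_y+S+Y$ of independent contributions from the pairs, the stars and the isolated features. Only the law of $H_y$ depends on $y$. Every single column is uniformly distributed, so $\mathrm EH_T=\mathrm EH_F$. Take $H_T$ and $H_F$ independent and put $v=H_T-H_F$. Each pair contributes a vector of Euclidean norm at most 2, so $\mathrm E\|v\|_2^2\le2n$. By convexity, the distance to be bounded is at most the average over $v$ of $\mathrm{TV}(S+Y+v,\,S+Y)$.

Fix $v$, an integer vector of sum zero. We absorb most of this shift by changing some of the hubs, and the remainder by changing isolated features.

A star whose hub has column $c$ contributes a random histogram of total mass $d+1$. Its mean is column $c$ of the matrix

$$\Phi=I+d\begin{pmatrix}1-\rho&\rho\\ \rho&1-\rho\end{pmatrix}^{\otimes N}.$$

This matrix is symmetric and nonnegative. Its column sums equal $d+1$, and its eigenvalues are at least $d\theta^N$. In particular, $\Phi^{-1}v$ has sum zero. Round its coordinates up or down to an integer vector $w$ of sum zero. Then

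$$\|w\|_1\le\frac{\sqrt q\,\|v\|_2}{d\theta^N}+q,\qquad\|\Phi w-v\|_1\le(d+1)q.\tag{8}$$

By Lemma 6, two copies $U,U'$ of the histogram of hub columns can be coupled so that $U'=U+w$, except with probability at most $\|w\|_1\sqrt{q/K}$. Independently, for each column $c$, draw an infinite list of independent stars with hub column $c$. Build $S$ from the first $U_c$ stars of each list, and $S'$ from the first $U'_c$. Both have the correct law.

Condition on values of $U,U'$ with $U'=U+w$. Then $S'-S$ is a signed sum of $\|w\|_1$ independent star histograms, and its mean is $\Phi w$. Each has Euclidean norm at most $d+1$, so

$$\mathrm E\|S'-S-\Phi w\|_1\le(d+1)\sqrt{q\|w\|_1}.$$

The remainder $S'-S-v$ is an integer vector of sum zero, independent of $Y$. Applying Lemma 6 to $Y$ and using (8),

$$\mathrm{TV}(S+Y+v,\,S'+Y)\le\|w\|_1\sqrt{q/K}+\sqrt{3q/n}\,(d+1)\Big(\sqrt{q\|w\|_1}+q\Big).$$

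Put $\lambda=(2/\theta)^N$, so that $q\le\lambda$. By (8), $\mathrm E\|w\|_1\le3\lambda\sqrt n/d$. Also $K=\Omega(n/d)$. The average over $v$ of the last display is therefore at most

$$C\lambda^{3/2}\Big(\frac1{\sqrt d}+\frac{\sqrt d}{n^{1/4}}+\frac d{\sqrt n}\Big)\le\frac{3C\lambda^{3/2}}{\sqrt d},$$

since $d\le n^{1/4}$. Finally, $\lambda^{3/2}=O((2/\theta)^{3m})$. $\square$

At fan-in two, the classes may agree on every pair of features and differ only on triples. Even uncorrelated spurious votes then add up to about $n^{3/2}e^{-cm}$, which exceeds $n$ until $m$ is logarithmic. We show that no learner avoids this.

Let $b=\lfloor n/3\rfloor$, and let $\pi$ be a uniformly random partition of the first $3b$ features into triples. Let $Q$ be uniform, and let

$$P_\pi(x)=2^{-n}\prod_{e\in\pi}\big(1+\theta\chi_e(x)\big).\tag{9}$$

In each triple, one feature is a noisy product of the other two. Thus $(P_\pi,Q)\in\mathcal N(2,1)$.

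**Theorem 8** *For this family the threshold is $\log n/\log(1+\theta^2)$ examples per class, in the following sense.*

1. *If $(1+\theta^2)^m=o(n)$, every learner has average error at least $1/2-o(1)$.*
2. *If $(1+\theta^2)^m\ge n^{1+c}$ for a fixed $c>0$, some learner has expected error $o(1)$ for every $\pi$.*

**Proof.** *Part 1.* The training examples of class $F$ carry no information. Put $N=m+1$, and let $\mathbf P$ be the law of $N$ examples from $P_\pi$, averaged over $\pi$. It suffices to show that $\mathrm{TV}(\mathbf P,Q^N)\to0$. Indeed, the data are then asymptotically uniform under both test labels.

For two partitions $\pi,\pi'$, a *component* is a minimal nonempty set that is a union of triples in each of them. Its size $|\mathcal C|$ is the number of triples of $\pi$ that it contains. The sets that are unions of triples in both partitions are exactly the unions of components. Expanding (9) and using orthogonality of the characters gives, for independent $\pi$ and $\pi'$,

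$$\mathrm E_{Q^N}\Big(\frac{\mathbf P}{Q^N}\Big)^2=\mathrm E\prod_{\mathcal C}\big(1+\theta^{2|\mathcal C|}\big)^N\le(1+\theta^b)^N\,\mathrm E\,z^X.\tag{10}$$

Here $z=(1+\theta^2)^N$, and $X$ counts the components of size at most $b/2$. At most one component is larger.

Fix sizes $s_1,\dots,s_r\in[1,b/2]$ with $s_0=b-\sum_{i\ge1}s_i\ge0$. Count the ordered lists of $r$ disjoint sets, the $i$-th being a union of $s_i$ triples in both partitions. By symmetry, the expected number is

$$\binom{b}{s_0,\dots,s_r}^2\Big/\binom{3b}{3s_0,\dots,3s_r}\ \le\ \binom{b}{s_0,\dots,s_r}^{-1}\ \le\ \prod_{i=1}^rs_i!\,(\mathrm e/b)^{s_i}.$$

The first inequality holds because the denominator is at least the cube of $\binom{b}{s_0,\dots,s_r}$. The second uses $b!/s_0!\ge(b/\mathrm e)^{b-s_0}$.

By Stirling's bound,

$$\sum_{1\le s\le b/2}s!\,(\mathrm e/b)^s\le\sum_{1\le s\le b/2}\mathrm e\sqrt s\,(s/b)^s\le\frac{\mathrm e}b\sum_{s\ge1}s^{3/2}2^{1-s}=\frac Cb .$$

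Hence $\mathrm E\binom Xr\le(C/b)^r/r!$, and

$$\mathrm Ez^X=\sum_r(z-1)^r\,\mathrm E\binom Xr\le\exp(Cz/b).$$

Since $z=o(n)$ and $N=O(\log n)$, the right side of (10) tends to 1. By Cauchy–Schwarz, $\mathrm{TV}(\mathbf P,Q^N)\to0$.

*Part 2.* Write $(1+2\theta^2)/(1+\theta^2)=(1+\theta^2)^{1-c_1}$, where $0<c_1<1$. By decreasing $c$ and discarding examples, we may assume that $c\le c_1$ and $(1+\theta^2)^m=\Theta(n^{1+c})$.

Let $p=(1+\theta)^2/(2+2\theta^2)>1/2$, and let $t$ be a mode of Binomial$(m,p)$, so that $|t-mp|\le1$. For every triple $e$ of the first $3b$ features, count the class-$T$ examples with $\chi_e=1$. Set $w_e=1$ if the count is $t$, set $w_e=-1$ if it is $m-t$, and set $w_e=0$ otherwise. The probability that $w_e=1$ is

$$a_0=\binom mt2^{-m}\ \text{ for }e\notin\pi,\qquad a_1=a_0(1+\theta)^t(1-\theta)^{m-t}\ \text{ for }e\in\pi.$$

The ratio $a_1^2/a_0$ equals $(1+\theta^2)^m$ times the mass of Binomial$(m,p)$ at its mode. The weighted AM–GM inequality gives $(1+\theta)^p(1-\theta)^{1-p}\le1+2\theta^2$. Therefore

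$$\frac{a_1^2}{a_0}\ge\frac{(1+\theta^2)^m}{m+1},\qquad\frac{a_1}{a_0}\le C(1+2\theta^2)^m.$$

The first bound gives $na_0=o(a_1^2)$. Dividing the first by the second gives $a_1=\Omega(n^{-(1+c)(1-c_1)}/\log n)$, so $na_1\to\infty$.

Predict $T$ when $\sum_ew_e\chi_e(x)>\theta ba_1/2$. Given $y$, the terms with $e\in\pi$ are independent. For them, $\Pr[w_e=-1]=a_1\big(\frac{1-\theta}{1+\theta}\big)^{2t-m}=o(a_1)$. Their sum therefore has mean $(1-o(1))\theta ba_1$ under $T$ and mean zero under $F$. Its variance is at most $2ba_1$.

For $e\notin\pi$, we have $\mathrm Ew_e=0$ and $\mathrm Ew_e^2=2a_0$. For distinct $e,e'\notin\pi$, the weights are independent unless $e\triangle e'$ is a union of triples of $\pi$. That set has even size at most six, so it would consist of exactly two triples, and then $e$ determines $e'$. Hence, for each $x$, the sum over $e\notin\pi$ has mean zero and variance at most $4a_0\binom n3$.

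Both variances are $o((ba_1)^2)$, and Chebyshev's inequality completes the proof. $\square$

It remains to ask whether Theorem 5 could have been obtained by fitting forests. The log-likelihood ratio of two forests with positive tables is a quadratic polynomial with at most $2n$ monomials of degree two. This is so however the graphs and tables are chosen, whether by joint likelihood, conditional likelihood or training error.

**Theorem 9** *Let $n$ be even, let $\pi$ be a uniformly random perfect matching, let $P_\pi$ be given by (9), and let $Q$ be uniform. Suppose a learner always outputs a multilinear discriminant of degree at most two, with at most $s$ monomials of degree two. Then its average error is at least*

$$\frac1{2592}\Big(1-\frac{36\,\rho^{-2m}\sqrt s}{n-1}\Big).$$

**Proof.** Bonami's inequality [14] states that a polynomial $g$ of degree at most two in uniform signs satisfies $\mathrm Eg^4\le81(\mathrm Eg^2)^2$. If $g$ has mean zero and variance one, Hölder's inequality then gives $\mathrm E|g|\ge1/9$. It follows that

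$$\tfrac1{18}\le\mathrm E\max(g,0)\le\tfrac1{36}+\Pr[g\ge\tfrac1{36}]^{1/2}.$$

So every polynomial $g$ of degree at most two satisfies

$$\Pr\big[g\ge\mathrm Eg+\sqrt{\mathrm{Var}\,g}/36\big]\ge1/1296.\tag{11}$$

Let $f$ be the learner's output. Let $w$ be its vector of degree-two coefficients, and let $\sigma\ge\|w\|_2$ be its standard deviation under $Q$. We claim that its error is at least $1/2592$ whenever

$$\sum_{e\in\pi}|w_e|\le\sigma/36.\tag{12}$$

If $\mathrm E_Qf+\sigma/36>0$, then (11) gives $Q(f>0)\ge1/1296$, which proves the claim. Otherwise, generate $x\sim P_\pi$ by forcing each matched pair to be equal with probability $\theta$ and leaving it independent with probability $1-\theta$. Given which pairs are forced, $f$ has degree at most two in independent uniform signs. By (12), its conditional mean is at most $\mathrm E_Qf+\sigma/36\le0$. Applying (11) to $-f$ gives $P_\pi(f\le0)\ge1/1296$, and the claim again follows.

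We now bound the probability that (12) fails. Exchanging features $j$ and $j'$ is a bijection from the matchings containing $\{i,j\}$ to those containing $\{i,j'\}$. It alters two pairs, so it changes the likelihood of the training set by a factor of at most $\big(\frac{1+\theta}{1-\theta}\big)^{2m}\le\rho^{-2m}$. Summing over $j'$ shows that every pair belongs to $\pi$ with posterior probability at most $\rho^{-2m}/(n-1)$.

Condition on the training set and the learner's coins. Since $\|w\|_1\le\sqrt s\,\sigma$, the left side of (12) has mean at most $\rho^{-2m}\sqrt s\,\sigma/(n-1)$. Markov's inequality finishes the proof; if $\sigma=0$, then (12) holds trivially. $\square$

**Corollary 10** *Fix $\rho,\epsilon_0\in(0,1/2)$ and $0<\tau\le\tau_0$. For large $n$, uniformly in $1\le\Delta\le n$,*

$$m^*(n,1,\Delta)=\Theta(\log2\Delta),\qquad m^*(n,k,\Delta)=\Theta(\log n)\ \text{ for each fixed }k\ge2.$$

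*If also $\epsilon_0<1/2592$ and $n$ is even, a learner that outputs the log-likelihood ratio of two forests with positive tables needs $\Omega(\log n)$ examples to succeed on $\mathcal N(1,1)$.*

**Proof.** The upper bounds are Theorem 5 and Proposition 1. By (7) and Theorem 7, $m^*(n,1,\Delta)\ge\Omega(\log\Delta)-O(1)$. Also $m^*\ge1$, because a learner without data has average error $1/2$ over a pair $(P,Q)$ and its reversal $(Q,P)$. Together these give the first lower bound. The second follows from (7) and Theorem 8. The last assertion follows from (7) and Theorem 9 with $s=2n$. $\square$

## 5 Discussion

The logarithmic bounds of Ng and Jordan [13], and their multiclass extension by Zheng et al. [18], are upper bounds for a fixed structure. Classifiers that learn a tree go back to Chow and Liu [5] and Friedman et al. [9], and Tenzer et al. [17] study richer sparse pairwise models. Theorem 9 gives a cost of sparsity for all such methods on binary data: a quadratic classifier that reaches small error from a constant number of examples must use $\Omega(n^2)$ pairs. The logarithmic lower bounds for learning graphical models [3, 15] concern recovery of edges or marginals. Theorem 5 shows that they do not carry over to classification.

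The closest earlier results concern testing. Canonne et al. [4] and Daskalakis and Pan [7] test Bayesian networks at a fixed total variation distance, with sample sizes polynomial in $n$. Gerber and Polyanskiy [11] study classification from samples for nonparametric families. Gangrade et al. [10] show that large changes to a forest Ising model can be detected more cheaply than the model can be learned, when the reference model is known. K and Nazer [12] show that a hidden matching between Gaussian databases can be detected with less data than is needed to recover it. In Theorem 5 both forests and all tables are unknown, and a single test input must be labeled. To our knowledge, that theorem, the matching dependence on fan-out, and the jump at fan-in two are new.

Several ingredients have precedents. Daskalakis et al. [6] test Ising models by summing over pairs with weakly learned signs. Our learner adds the deletion of low Fourier degrees, which is what controls the distant pairs. Masking a signal with a component common to both hypotheses is familiar from closeness testing [2]. The second moment computation in Theorem 8 adapts the cycle decomposition used for hidden matchings, as in [12]. Its upper bound counts unusually large deviations, in the manner of Donoho and Jin [8].

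Unlike Theorem 4 of [13], our Theorem 5 assumes that the model is correct. This assumption cannot be dropped. In the construction of Theorem 7 the stars cancel from $l$, which is therefore also the discriminant of a pair in $\mathcal N(1,1)$. Taking $d=\lfloor n^{1/4}\rfloor$ shows that matching the margin error of such discriminants on arbitrary data requires $\Omega(\log n)$ examples.

We have treated $\rho$, $\tau$ and $\epsilon_0$ as constants. The optimal dependence on them remains open, as does the leading constant for forests.

## References

[1] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

[2] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith and P. White. Testing closeness of discrete distributions. *J. ACM*, 60, 2013.

[3] G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Ann. Statist.*, 48, 2020.

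[4] C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing Bayesian networks. arXiv:1612.03156.

[5] C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, 14, 1968.

[6] C. Daskalakis, N. Dikkala and G. Kamath. Testing Ising models. In *SODA*, 2018.

[7] C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. arXiv:1612.03164.

[8] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32, 2004.

[9] N. Friedman, D. Geiger and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29, 1997.

[10] A. Gangrade, B. Nazer and V. Saligrama. Limits on testing structural changes in Ising models. In *NeurIPS*, 2020.

[11] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

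[12] Zeynep K and B. Nazer. Detecting correlated Gaussian databases. In *ISIT*, 2022.

[13] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes. In *NIPS 14*, 2001.

[14] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[15] N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory*, 58, 2012.

[16] R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26, 1998.

[17] Y. Tenzer, A. Moscovich, M. F. Dorn, B. Nadler and C. Spiegelman. Beyond trees: Classification with sparse pairwise dependencies. arXiv:1806.01993.

[18] C. Zheng, G. Wu, F. Bao, Y. Cao, C. Li and J. Zhu. Revisiting discriminative vs. generative classifiers: Theory and implications. In *ICML*, 2023.
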